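\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sx}{\mathcal P}

\title{Steady-State Error of Heterogeneous Mean-Field Models\\ without Robustness or Relaxation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary occupancy measure of $M$ interacting $n$-state agents with i.i.d.\ types. Ying proved that its mean-square distance from the annealed mean-field equilibrium is $O(1/M)$ under uniform stability, robustness and regularity conditions on the quenched systems. We replace these by two conditions on the annealed system: the equilibrium attracts every trajectory, at no prescribed rate, and a determinant of order $n-1$ has no zero in the closed right half-plane. The transition rates must be differentiable at equilibrium, and the product of an agent's sensitivity and mixing time must have finite mean. Neither rates nor mixing times need be bounded. We prove sub-Gaussian concentration on the scale $M^{-1/2}$. When agents jump one at a time, we also prove a central limit theorem, find the exact constant in the mean-square error, and show that the determinant condition is necessary for nondegenerate populations. The results cover an SIS model with external infection under any distribution of individual rates.
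\end{abstract}

\section*{\normalsize The Role of Generative AI}
The results and text of this paper were produced by an AI system. The proofs have not been independently verified.

\section{Introduction}

A mean-field equilibrium is often used in place of the stationary distribution of a large stochastic system. For identical agents, Ying \cite{Y16} showed by Stein's method that exponential stability gives a mean-square error of $O(1/M)$. Corrections of order $1/M$ and bounds uniform in time appear in \cite{GV,CH}.

For heterogeneous agents, Allmeier and Gast \cite{AG} treated finite time horizons, and Ying \cite{Y26} proved the steady-state $O(1/M)$ bound. Besides bounded rates, bounded jumps and smoothness (A1--A3), that theorem assumes uniform square integrability of the quenched trajectories (A4), robustness bounds on their first two derivatives in the initial state (A5), and Lipschitz dependence of the equilibrium on the type distribution (A6). The sequel \cite{Y26b} obtains fourth moments, covariances and the $1/M$ bias. It assumes uniform exponential stability and a stronger form of A5, together with further conditions that include a contracting coupling. We depart from \cite{Y26,Y26b} in three ways.

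\begin{itemize}
\item \textbf{Annealed stability versus quenched robustness.} In \cite{Y26}, robustness is presented as an extra requirement created by heterogeneity. We assume nothing about the quenched systems, and use neither A5 nor A6.

\item \textbf{Arbitrary versus uniform time scales.} If a population contains arbitrarily slow agents, its mean-field model may relax only logarithmically. The Stein function of \cite{Y26} is then unavailable. We show that the error can still be $O(1/M)$.

\item \textbf{A criterion versus a sufficient condition.} For nondegenerate models with single-agent jumps and an attracting equilibrium, under our standing assumptions, we determine exactly when the error is $O(1/M)$.
\end{itemize}

\subsection{Main Result}
Let $X_{\nu_M}(\infty)$ be the stationary occupancy measure and $x^*$ the annealed equilibrium. Let $\widehat K$ be the Laplace transform of the population's linear response, defined in \eqref{K}. Under the standing assumptions B1--B3 of Section~\ref{main}, if $x^*$ attracts all annealed trajectories and $\det(I-\widehat K(\lambda))\ne0$ for $\operatorname{Re}\lambda\ge0$, then
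\[
\E\exp\big(cM\|X_{\nu_M}(\infty)-x^*\|^2\big)\le2\qquad\text{for some $c>0$ and all $M$.}
\]
For single-agent jumps, Theorem~\ref{thm} also identifies the limit of $M\,\E\|X_{\nu_M}(\infty)-x^*\|^2$. For nondegenerate populations it shows that this quantity diverges when the determinant condition fails. Proposition~\ref{compare} shows that the hypotheses of \cite{Y26} imply ours for single-agent jumps and an interior equilibrium, with the drift taken linear in the agent's own state. Our bounds average over the sampled types. Unlike the quenched bounds in \cite{Y26,Y26b}, they are not asserted for every sample.

The proof treats the stationary occupancy process as the solution of a perturbed Volterra equation. Volterra equations and determinant criteria are established tools for the stability of deterministic mean-field limits; see Cormier \cite{Cor} and, for the Kuramoto model, \cite{FGG}. Confinement of particle systems near linearly stable equilibria is studied in \cite{CC}. Passing from finite-time convergence to stationary laws through an attractor is classical \cite{BL}. Finite-time fluctuation theorems with random types are given in \cite{DH,Luc}. The main additional ingredient here is a concentration inequality (Lemmas~\ref{hoeff} and~\ref{tail}) that controls any group of agents regardless of their speeds.

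\section{Models}

Let $n\ge2$, let $\Sx\subset\mathbb R^n$ be the probability simplex, and let $H=\{v\in\mathbb R^n:\sum_iv_i=0\}$. We write $|\cdot|$ for the $\ell^1$ norm and the operator norms it induces, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Heterogeneous $M$-agent CTMC}
The types $\theta_1,\dots,\theta_M$ are i.i.d.\ with law $\nu$ on a measurable space $\Theta$, and $\nu_M$ is their empirical law. Rates $q_{ij}(x;\theta)\ge0$, $i\ne j$, are continuous in $x\in\Sx$ and measurable in $\theta$. The matrix $A(x;\theta)$ has $(j,i)$ entry $q_{ij}(x;\theta)$ and zero column sums.

Given the types, $W=(W_1,\dots,W_M)\in\{e_1,\dots,e_n\}^M$ is a continuous-time Markov chain (CTMC) whose generator satisfies
\begin{equation}\label{drift}
G_MW_m=A(X_{\nu_M};\theta_m)W_m,\qquad X_{\nu_M}=\frac1M\sum_mW_m .
\end{equation}
Several agents may jump together, and \eqref{drift} fixes only their marginal rates. This is the chain of \cite{Y26}, with $f(e_i,\psi(x);\theta)=A(x;\theta)e_i$. The chain determines $f$ only at the vertices of $\Sx$. We always extend it linearly in its first argument, as in the example of \cite{Y26}.

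Irreducibility is not required. We fix any stationary law, with the generator and the law measurable in the types, and let $W(\infty)$ have that law.

\subsection{Heterogeneous Mean-Field Models}
\subsubsection{Quenched Mean-Field System}
The quenched system is $\dot w_m=A(x;\theta_m)w_m$ with $x=\frac1M\sum_mw_m$. It has an equilibrium by Brouwer's theorem, and may have several. Let $(w^*_{\nu_M,m})_m$ be any measurable choice, with occupancy $x^*_{\nu_M}$.

\subsubsection{Annealed Mean-Field System}
A \emph{profile} is a measurable map $\Theta\to\Sx$. An annealed solution is a family of profiles $w(t,\cdot)$, $t\ge0$, with
\[
\dot w(t,\theta)=A(x(t);\theta)w(t,\theta),\qquad x(t)=\int w(t,\theta)\,\nu(d\theta).
\]
We do not assume uniqueness of solutions. Fix an equilibrium, that is, a profile $\mu_\theta$ with
\[
x^*=\int\mu_\theta\,d\nu,\qquad A_\theta\mu_\theta=0,\qquad\text{where }A_\theta=A(x^*;\theta).
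\]
The mixing time $\tau(\theta)$ of an agent whose environment is frozen at $x^*$ is defined by
\[
d_\theta(t)=\max_{v\in H,\,|v|=1}|e^{tA_\theta}v|,\qquad \tau(\theta)=\int_0^\infty d_\theta(t)\,dt .
\]
It is finite exactly when $A_\theta$ has a unique stationary vector. The function $d_\theta$ is nonincreasing and submultiplicative. Hence $d_\theta(2\tau(\theta))\le\frac12$ and $d_\theta(t)\le2^{1-t/(2\tau(\theta))}$.

\section{Main Results}\label{main}

\begin{assum}
The following hold, after a null set of types is discarded.
\begin{itemize}
\item \textbf{B1 - Bounded jumps.} A transition moves at most $b$ agents, with $b$ independent of $M$.
\item \textbf{B2 - Differentiability at equilibrium.} Each $A(\cdot;\theta)$ is differentiable at $x^*$ within $\Sx$, with derivative $A'_\theta[v]$, $v\in H$. We fix a finite measurable sensitivity $L(\theta)$ such that
\[
|A(x;\theta)-A_\theta|\le L(\theta)|x-x^*|,\qquad |A'_\theta[v]|\le L(\theta)|v| .
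\]
\item \textbf{B3 - Finite mean gain.} Each $\tau(\theta)$ is finite, and $g=L\tau$ satisfies $\int g\,d\nu<\infty$.
\end{itemize}
\end{assum}

Multiplying all rates of type $\theta$ by a factor $c(\theta)>0$ leaves $g$ unchanged, so B3 places no restriction on the agents' speeds. Define operators on $H$ by
\begin{equation}\label{K}
K(t)v=\int e^{tA_\theta}A'_\theta[v]\mu_\theta\,d\nu,\qquad \widehat K(\lambda)=\int_0^\infty e^{-\lambda t}K(t)\,dt .
\end{equation}
Then $\int_0^\infty|K|\le\int g\,d\nu$. Let $U_\theta(t):H\to H$ solve $U_\theta(t)=e^{tA_\theta}+(K*U_\theta)(t)$, where $*$ is convolution on $[0,t]$.

\begin{theorem}[Steady-State Approximation Error]\label{thm}
Assume B1--B3, and consider the following conditions.
\begin{itemize}
\item \textbf{S1 - Attraction.} Every annealed solution satisfies $x(t)\to x^*$.
\item \textbf{S2 - Linear stability.} $\det(I-\widehat K(\lambda))\ne0$ whenever $\operatorname{Re}\lambda\ge0$.
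\end{itemize}
\begin{enumerate}
\item[(i)] Under S1 and S2 there is $c>0$ such that, for all $M$,
\[
\E e^{cM\|X_{\nu_M}(\infty)-x^*\|^2}\le2,\qquad \E e^{cM\|x^*_{\nu_M}-x^*\|^2}\le2 .
\]
In particular, $\E\|X_{\nu_M}(\infty)-x^*\|^2$ and $\E\|X_{\nu_M}(\infty)-x^*_{\nu_M}\|^2$ are $O(1/M)$.

\item[(ii)] Under S1 and S2 with $b=1$, the pair $\sqrt M\,(x^*_{\nu_M}-x^*,\ X_{\nu_M}(\infty)-x^*_{\nu_M})$ converges, in law and with all moments, to two independent centered Gaussian vectors. Their covariances are
\begin{align*}
\Sigma_{\rm type}&=\int\big[(I-\widehat K(0))^{-1}(\mu_\theta-x^*)\big]^{\otimes2}d\nu,\\
\Sigma_{\rm dyn}&=\int\!\!\int_0^\infty\sum_{i\ne j}\mu_{\theta,i}\,q_{ij}(x^*;\theta)\big[U_\theta(t)(e_j-e_i)\big]^{\otimes2}dt\,d\nu,
\end{align*}
where $v^{\otimes2}=vv^\top$. Thus $M\,\E\|X_{\nu_M}(\infty)-x^*\|^2\to\operatorname{tr}(\Sigma_{\rm type}+\Sigma_{\rm dyn})<\infty$.

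\item[(iii)] Let $b=1$ and let the population be \emph{nondegenerate}: $A_\theta$ is irreducible on a set of positive measure, and either $\tau$ is bounded or $\operatorname{Cov}_\nu(\mu_\theta)$ is positive definite on $H$. If S2 fails, then $M\,\E\|X_{\nu_M}(\infty)-x^*\|^2\to\infty$.
\end{enumerate}
\end{theorem}

For a nondegenerate population the limit in (ii) is positive, because $U_\theta(0)=I$. Part (i) also controls typical samples. By Jensen's and Markov's inequalities, the conditional mean of $\|X_{\nu_M}(\infty)-x^*_{\nu_M}\|^2$ given the types exceeds $s/M$ with probability at most $2e^{-cs/4}$.

\subsection{Preliminaries}
We use three standard results.
\begin{itemize}
\item \emph{Paley--Wiener theorem} \cite[Ch.~2, Thm.~4.1]{GLS}. If $K\in L^1$ satisfies S2, there is $R\in L^1$ with $R=K+K*R=K+R*K$. We put $\kappa=1+\int_0^\infty|R|$.
\item \emph{Bernstein's inequality} \cite[Lemma~2.1]{vdG}. Suppose a real martingale $N$ starts at $0$, has jumps at most $a$, and has predictable quadratic variation at most $v$. Then $\PP(\sup|N|\ge s)\le2e^{-s^2/(2v+2as)}$. Its $L^p$ norm is therefore at most $C(\sqrt{pv}+pa)$.
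\item \emph{Martingale central limit theorem} \cite[Ch.~VIII, \S3]{JS}. Suppose real martingales start at $0$, their jumps are bounded by constants tending to $0$, and their terminal predictable quadratic variations tend to $\sigma^2$ in probability. Then their terminal values converge in law to $\mathcal N(0,\sigma^2)$.
\end{itemize}

We treat the chain and the quenched equilibrium together. A \emph{steady process} $(W(t))_{t\in\mathbb R}$ is either the stationary CTMC or the constant process $W_m(t)=w^*_{\nu_M,m}$. Write $X(t)$ for its occupancy and $\xi(t)=X(t)-x^*$. An omitted time argument is $0$, and $A_m,\mu_m,g_m,\dots$ denote values at $\theta_m$.

We have $dW_m=A(X;\theta_m)W_m\,dt+dN_m$, where $N_m$ has martingale increments in $H$ and vanishes for the constant process. Since $d_m$ decays exponentially, variation of constants from time $-\infty$ gives
\begin{equation}\label{voc}
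W_m(t)-\mu_m=\int_0^\infty e^{uA_m}\big(A(X(t-u);\theta_m)-A_m\big)W_m(t-u)\,du+\eta_m(t),
\end{equation}
where $\eta_m(t)=\int_{-\infty}^te^{(t-s)A_m}dN_m(s)$.

Let $\|Y\|_p=(\E|Y|^p)^{1/p}$, and let $\|Y\|_{p|\theta}$ be the same norm conditional on the types. Throughout,
\[
p\ge2,\qquad r=\sqrt{p/M}.
\]
``For small $r$'' means for all pairs $(p,M)$ with $r$ below a threshold. A sequence $Y_M$ is \emph{exponentially small} if for each $a>0$ there are $C\ge1$ and $c>0$ with $\PP(|Y_M|>a)\le Ce^{-cM}$. In that case
\begin{equation}\label{small}
\PP(|Y_M|>a)^{1/p}\le Ce^{-c/r^2}=o(r)\qquad(r\to0).
\end{equation}
Lemmas~\ref{hoeff}--\ref{lin} assume B1--B3 and apply to both steady processes.

\subsection{Concentration at Arbitrary Speeds}
The exponent $1/b$ in the next proof plays the role it has in Finner's inequality \cite{Fin}.

\begin{lemma}\label{hoeff}
Fix the types, a set $J$ of agents, and vectors $\phi_m\in[-1,1]^n$. Then $S=\sum_{m\in J}\phi_m\cdot(W_m-\mu_m)$ satisfies, with an absolute constant $C$,
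\[
\|S\|_{p|\theta}\le C\sqrt{bp|J|}+14\Big(\sum_{m\in J}g_m\Big)\|\xi\|_{p|\theta}.
\]
\end{lemma}

\begin{proof}
For the constant process, \eqref{voc} gives $|W_m-\mu_m|\le g_m|\xi|$, which suffices. For the chain, fix $\lambda\in(0,2]$. For $s\le0$ put
\[
h_m(s)=(e^{-sA_m})^\top e^{\lambda\phi_m}\in[e^{-\lambda},e^\lambda]^n,\qquad F(s,W)=\prod_{m\in J}(h_m(s)\cdot W_m)^{1/b},
\]
where $e^{\lambda\phi_m}$ is taken entrywise. For $l\le b$ positive numbers, the AM--GM inequality gives $(a_1\cdots a_l)^{1/b}-1\le\frac1b\sum_i(a_i-1)$. Apply this to the factors changed by each transition, and use \eqref{drift}:
\[
\frac{(\partial_s+G_M)F}{F}\le\frac1b\sum_{m\in J}\frac{h_m(s)\cdot v_m}{h_m(s)\cdot W_m},\qquad v_m=(A(X;\theta_m)-A_m)W_m\in H.
\]
Since $e^{-sA_m}v_m\in H$, we may subtract $\cosh\lambda$ from each entry of $e^{\lambda\phi_m}$ in the numerator. The $m$th term is therefore at most
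\[
e^\lambda\sinh(\lambda)\,d_m(-s)L_m|X-x^*|\le14\lambda\,d_m(-s)L_m|X-x^*|.
\]

Let $y(s)=14\sum_{m\in J}L_md_m(-s)|\xi(s)|$ and $Y=\int_{-\infty}^0y$. We have shown that $F(s,W(s))\exp(-\frac\lambda b\int_{-T}^sy)$ is a supermartingale on $[-T,0]$. As $T\to\infty$, every entry of $h_m(-T)$ tends to $\mu_m\cdot e^{\lambda\phi_m}$. By Hoeffding's lemma this is at most $\exp(\lambda\mu_m\cdot\phi_m+\lambda^2/2)$. Hence, given the types,
\[
\E e^{\lambda(S-Y)/b}\le e^{|J|\lambda^2/(2b)}.
\]
The same bound holds for $-S$. Taking $\lambda=a/|J|$ gives $\PP(|S|-Y\ge a)\le2e^{-a^2/(2b|J|)}$ for $0<a\le2|J|$, and the probability is zero for larger $a$. Thus $\|(|S|-Y)_+\|_{p|\theta}\le C\sqrt{bp|J|}$. Minkowski's inequality and stationarity give $\|Y\|_{p|\theta}\le14\sum_{m\in J}g_m\|\xi\|_{p|\theta}$.
\end{proof}

\begin{lemma}\label{tail}
Let $\varepsilon>0$ and $B\subset\Theta$ satisfy $\nu(B)\le\varepsilon^2$ and $\int_Bg\,d\nu\le\varepsilon$. Let $\phi:\Theta\to[-1,1]^n$ be measurable and vanish off $B$. Then $S_\phi=\frac1M\sum_m\phi(\theta_m)\cdot(W_m-\mu_m)$ satisfies
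\[
\|S_\phi\|_p\le C\varepsilon\,(r+\|\xi\|_p)\qquad\text{for }r\le r_0(\varepsilon),
\]
where $C$ depends only on $b$. In particular, one may take $B=\Theta$ and $\varepsilon=1+\int g\,d\nu$.
\end{lemma}

\begin{proof}
Let $\Gamma=\frac1M\sum_{\theta_m\in B}\min(g_m,1/r)$. Agents with $g_m>1/r$ contribute at most $2r\Gamma$ to $|S_\phi|$. Applying Lemma~\ref{hoeff} to the other agents with types in $B$ gives
\[
\|S_\phi\|_{p|\theta}\le Cr\sqrt{b\,\nu_M(B)}+14\Gamma\|\xi\|_{p|\theta}+2r\Gamma .
\]
By Chernoff's bound, an average of $M$ i.i.d.\ variables in $[0,1]$ with mean at most $a$ exceeds $3a$ with probability at most $e^{-Ma}$. Apply this to $\nu_M(B)$ and to $r\Gamma$. Then $\nu_M(B)\le3\varepsilon^2$ and $\Gamma\le3\varepsilon$ outside an event of probability at most $e^{-M\varepsilon^2}+e^{-Mr\varepsilon}$. Since $|S_\phi|\le2$, that event contributes at most $2e^{-\varepsilon^2/r^2}+2e^{-\varepsilon/r}$ to $\|S_\phi\|_p$. This is at most $\varepsilon r$ for small $r$. On its complement, take the $L^p$ norm of the displayed bound over the types.
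\end{proof}

\subsection{Localization}
For a measurable path $x:[0,\infty)\to\Sx$, let $\Phi^x_\theta(t)$ be the fundamental matrix of $\dot w=A(x(t);\theta)w$. Such matrices are column stochastic. By Duhamel's formula, two of them differ by at most the time integral of the distance between their generators. Call $x$ a \emph{$\delta$-solution} if, for some profile $w_0$,
\[
\Big|x(t)-\int\Phi^x_\theta(t)w_0(\theta)\,d\nu\Big|\le\delta\qquad(0\le t\le1/\delta).
\]

\begin{lemma}\label{attract}
Under S1 and S2, for each $\varepsilon>0$ there are $T,\delta>0$ such that every $\delta$-solution satisfies $|x(T)-x^*|\le\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Let $x_k$ be $\delta_k$-solutions with profiles $w_{0,k}$, where $\delta_k\to0$. The maps $t\mapsto\int\Phi^{x_k}_\theta(t)w_{0,k}\,d\nu$ share the modulus of continuity
\[
h\mapsto\int\min\big(2,\,h\max_x|A(x;\theta)|\big)\,d\nu .
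\]
So along a subsequence $x_k\to x$ locally uniformly, and $w_{0,k}$ converges weakly in $L^2(\nu)$ to a profile $w_0$. Also $\Phi^{x_k}_\theta(t)\to\Phi^x_\theta(t)$ for each $\theta$, hence in $L^2(\nu)$. Therefore $x(t)=\int\Phi^x_\theta(t)w_0\,d\nu$, and $x$ is the occupancy of an annealed solution.

\emph{Step 2: trapping.} For an annealed solution put $y=x-x^*$ and $f=y-K*y$, so that $y=f+R*f$. Define
\[
\omega_\theta(\varepsilon)=\sup_{0<|z-x^*|\le\varepsilon}\frac{|A(z;\theta)-A_\theta-A'_\theta[z-x^*]|}{|z-x^*|}\le2L(\theta),\qquad\omega_\theta(0)=0 .
\]
Suppose $|y|\le\varepsilon\le1$ on $[0,t]$. The identity
\[
w(t,\theta)-\mu_\theta=e^{tA_\theta}(w(0,\theta)-\mu_\theta)+\int_0^te^{(t-s)A_\theta}(A(x(s);\theta)-A_\theta)w(s,\theta)\,ds
\]
first gives $|w(s,\theta)-\mu_\theta|\le2d_\theta(s)+\min(2,g\varepsilon)$ for $s\le t$. Consequently
\[
\big|(A(x(s);\theta)-A_\theta)w(s,\theta)-A'_\theta[y(s)]\mu_\theta\big|\le\varepsilon\big(\omega_\theta(\varepsilon)+2Ld_\theta(s)+L\min(2,g\varepsilon)\big).
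\]
Integrate the identity over $\theta$ and use $(d_\theta*d_\theta)(t)\le2\tau d_\theta(t/2)$. This yields $|f(t)|\le\varepsilon a_1(\varepsilon)+a_2(t)$, where
\[
a_1(\varepsilon)=\int\big(\tau\omega_\theta(\varepsilon)+g\min(2,g\varepsilon)\big)d\nu,\qquad a_2(t)=\int(2+4g)\,d_\theta(t/2)\,d\nu .
\]
By dominated convergence, $a_1(\varepsilon)\downarrow0$ as $\varepsilon\downarrow0$ and $a_2(t)\downarrow0$ as $t\to\infty$.

Decrease $\varepsilon$ so that $a_1(\varepsilon)\le1/(4\kappa)$. Choose $T_0$ with $a_2(T_0)\le\varepsilon/(4\kappa)$, and put $\varepsilon'=\varepsilon/(2\kappa(1+\int|K|))$. Suppose $|y|\le\varepsilon'$ on $[0,T_0]$. As long as $|y|\le\varepsilon$, we then have $|f|\le\varepsilon/(2\kappa)$, and so $|y|\le\varepsilon/2$. By continuity, $|y|\le\varepsilon/2$ for all time.

\emph{Step 3: uniformity.} There is an integer $T$ such that $|x(T)-x^*|\le\varepsilon/2$ for all annealed solutions. Otherwise, choose solutions with $|x_k(k)-x^*|>\varepsilon/2$. By Step 1, a subsequence converges to a solution. By S1, the limit stays within $\varepsilon'/2$ of $x^*$ on some interval $[t_0,t_0+T_0]$. Step 2, applied to $x_k(t_0+\cdot)$ for large $k$ in the subsequence, gives a contradiction. With $T$ fixed, a second application of Step 1 provides $\delta$.
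\end{proof}

\begin{lemma}\label{local}
Under S1 and S2, $\xi$ is exponentially small.
\end{lemma}

\begin{proof}
By Lemma~\ref{attract} and stationarity, it suffices to show that $X(\cdot)$ is a $\delta$-solution with probability at least $1-Ce^{-cM}$, for each fixed $\delta$. Choose $h>0$ with $2h(1+1/\delta)\le\delta/2$. The space $C(\Sx;\mathbb R^{n\times n})$ is separable. So there are a partition $B_0,\dots,B_l$ of $\Theta$ and types $\vartheta_1,\dots,\vartheta_l$ with $\nu(B_0)\le h$ and $\max_x|A(x;\theta)-A(x;\vartheta_j)|\le h$ on $B_j$, $j\ge1$. Put $a=h+\max_{j,x}|A(x;\vartheta_j)|$ and, for $j\ge1$,
\[
Y_j(t)=\frac1M\sum_{\theta_m\in B_j}W_m(t),\qquad N_j^*=\sup_{0\le t\le1/\delta}\Big|\frac1M\sum_{\theta_m\in B_j}(N_m(t)-N_m(0))\Big| .
\]
The martingale here has jumps at most $2b/M$, which occur at total rate at most $aM$. By Bernstein's inequality, $N_j^*$ is exponentially small. Duhamel's formula, applied to $Y_j$ minus its martingale part, gives
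\[
|Y_j(t)-\Phi^X_{\vartheta_j}(t)Y_j(0)|\le ht\,\nu_M(B_j)+(1+at)N_j^*\qquad(t\le1/\delta).
\]
Set $w_0=Y_j(0)/\nu_M(B_j)$ on each occupied cell $B_j$, $j\ge1$, and $w_0=e_1$ elsewhere. Summing over cells,
\[
\Big|X(t)-\int\Phi^X_\theta(t)w_0\,d\nu\Big|\le2h(1+t)+\sum_{j=0}^l|\nu_M(B_j)-\nu(B_j)|+(1+at)\sum_{j=1}^lN_j^* .
\]
The first term is at most $\delta/2$, and the others are exponentially small.
\end{proof}

\subsection{Linearization}
The sets $\Theta_k=\{\theta:\max(\tau(\theta),L(\theta),|A_\theta|)\le k\}$ increase to $\Theta$. On $\Theta_k$ we have $|A(x;\theta)|\le3k$ and $d_\theta(t)\le\bar d_k(t):=2^{1-t/(2k)}$. By B3,
\[
\varepsilon_k:=\frac1k+\nu(\Theta_k^c)^{1/2}+\int_{\Theta_k^c}g\,d\nu\longrightarrow0 .
\]
Put $\zeta=\frac1M\sum_m\mu_m-x^*$ and $T^k(t)=\frac1M\sum_{\theta_m\notin\Theta_k}(W_m(t)-\mu_m)$. Hoeffding's inequality and Lemma~\ref{tail} give
\begin{equation}\label{Tk}
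\|\zeta\|_p\le Cr,\qquad\|T^k\|_p\le C\varepsilon_k(r+\|\xi\|_p)\quad\text{for }r\le r_0(\varepsilon_k),
\end{equation}
with $C$ independent of $k$.

\begin{lemma}\label{lin}
Let $P_\theta:H\to\mathbb C^l$ be linear maps, bounded and measurable in $\theta$, that vanish off $\Theta_k$. Define
\[
D_P=\frac1M\sum_mP_m(A(X;\theta_m)-A_m)W_m-\int P_\theta A'_\theta[\xi]\mu_\theta\,d\nu .
\]
\begin{enumerate}
\item[(a)] If $\xi$ is exponentially small, then $\|D_P\|_p/(r+\|\xi\|_p)\to0$ as $r\to0$.
\item[(b)] If $\|\xi\|_2=O(M^{-1/2})$ along a sequence of $M$, then $\E|D_P|=o(M^{-1/2})$ along it. Moreover, for bounded measurable $c_{ij}$ vanishing off $\Theta_k$,
\[
\frac1M\sum_m\sum_{i\ne j}c_{ij}(\theta_m)W_{m,i}\,q_{ij}(X;\theta_m)\to\int\sum_{i\ne j}c_{ij}(\theta)\mu_{\theta,i}\,q_{ij}(x^*;\theta)\,d\nu\quad\text{in }L^1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|D_P|\le\rho|\xi|$, where
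\[
\rho=\frac1M\sum_m|P_m|\omega_m(|\xi|)+\Big|\frac1M\sum_mP_mA'_m[\cdot](W_m-\mu_m)\Big|+\Big|\int P_\theta A'_\theta[\cdot]\mu_\theta\,d(\nu_M-\nu)\Big|
\]
is bounded uniformly in $M$. On $\{|\xi|\le\delta\}$, the first term is at most an average of bounded i.i.d.\ variables whose mean tends to $0$ with $\delta$. The third term is exponentially small by Hoeffding's inequality. The second is at most a constant times a finite sum of terms $|S_\phi|$, and Lemma~\ref{tail} gives $\|S_\phi\|_p\le C(r+\|\xi\|_p)$ for small $r$.

(a) By \eqref{small}, $\|\xi\|_p\to0$ as $r\to0$. Given $a>0$, we can therefore fix $r_1>0$ such that $\|S_\phi\|_p\le a/e$ for $p=r_1^2M$ and large $M$. Markov's inequality gives $\PP(|S_\phi|>a)\le e^{-r_1^2M}$. Hence $\rho$ is exponentially small. By \eqref{small} again, $\|D_P\|_p\le a\|\xi\|_p+o(r)$ for every $a>0$.

(b) The bounds above with $p=2$ show that $\|\rho\|_2\to0$, and $\E|D_P|\le\|\rho\|_2\|\xi\|_2$. For the last claim, replace $X$ by $x^*$ using B2, then $W_m$ by $\mu_m$ using Lemma~\ref{tail}, and apply the law of large numbers.
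\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}[Part (i)]
Write $(K\star\xi)(t)=\int_0^\infty K(u)\xi(t-u)\,du$. Let $K_k$ be the kernel \eqref{K} with the integral restricted to $\Theta_k$. Put $P^u_\theta=e^{uA_\theta}\mathbf 1_{\Theta_k}(\theta)$ and $\eta^k=\frac1M\sum_{\theta_m\in\Theta_k}\eta_m$. Summing \eqref{voc} over agents with types in $\Theta_k$ gives
\begin{equation}\label{volterra}
\xi-K\star\xi=\zeta+\eta^k+E^k,
\end{equation}
where
\[
E^k(t)=T^k(t)-((K-K_k)\star\xi)(t)+\int_0^\infty D_{P^u}(t-u)\,du .
\]
All these processes are stationary.

We have $\int|K-K_k|\le\varepsilon_k$ and $|D_{P^u}|\le2k\bar d_k(u)|\xi|$. By Lemmas~\ref{local} and~\ref{lin}(a) and dominated convergence in $u$, the last term of $E^k$ has norm $o(1)(r+\|\xi\|_p)$ as $r\to0$. Together with \eqref{Tk}, this gives $r_k\in(0,1]$ such that
\begin{equation}\label{Ek}
\|E^k\|_p\le C\varepsilon_k(r+\|\xi\|_p)\qquad(r\le r_k),
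\end{equation}
with $C$ independent of $k$.

The variable $\eta^k(0)$ is the terminal value of a martingale on $(-\infty,0]$. Its jumps at time $-u$ are at most $2b\bar d_k(u)/M$, and they occur at rate at most $3kM$. Its predictable quadratic variation is thus at most $C_k/M$. Bernstein's inequality gives $\|\eta^k\|_p\le C_kr$ for $r\le1$.

Let $\mathcal Rf=f+R\star f$. Since $\xi$ is bounded and $R=K+R*K$, we have $\mathcal R(\xi-K\star\xi)=\xi$. For stationary $f$, Minkowski's inequality gives $\|\mathcal Rf\|_p\le\kappa\|f\|_p$. Thus \eqref{volterra} implies
\[
\|\xi\|_p\le C_k'r+\kappa C\varepsilon_k\|\xi\|_p\qquad(r\le r_k).
\]
Fix $k$ with $\kappa C\varepsilon_k\le\frac12$. Then $\|\xi\|_p\le C\sqrt{p/M}$ for $r\le r_k$. After enlarging $C$, this also holds for $r>r_k$, because $|\xi|\le2$. Expanding the exponential in even moments proves (i) for both steady processes.
\end{proof}

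\begin{proof}[Part (ii)]
By (i) and \eqref{Ek}, $\limsup_M\sqrt M\|\mathcal RE^k\|_2\le C\varepsilon_k$ for both steady processes. Also $\mathcal R\zeta=\Lambda\zeta$, where $\Lambda=(I-\widehat K(0))^{-1}$. The constant process has $\eta^k=0$ for every $k$. Therefore
\begin{equation}\label{approx}
\sqrt M\|x^*_{\nu_M}-x^*-\Lambda\zeta\|_2\to0,\qquad\limsup_M\big\|\sqrt M(X-x^*_{\nu_M})-Z^k\big\|_2\le C\varepsilon_k .
\end{equation}
Here $X$ is the occupancy of the chain and, by Fubini's theorem,
\[
Z^k=\sqrt M\,(\mathcal R\eta^k)(0)=\frac1{\sqrt M}\sum_{\theta_m\in\Theta_k}\int_{-\infty}^0U_m(-s)\,dN_m(s).
\]

On $\Theta_k$, $|U_\theta|$ is dominated by $\bar d_k+|R|*\bar d_k\in L^1\cap L^\infty$. So the martingale defining $Z^k$ has jumps $O(M^{-1/2})$. As $b=1$, its predictable covariation is
\[
\int_0^\infty\frac1M\sum_{\theta_m\in\Theta_k}\sum_{i\ne j}W_{m,i}(-t)\,q_{ij}(X(-t);\theta_m)\,[U_m(t)(e_j-e_i)]^{\otimes2}\,dt .
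\]
By Lemma~\ref{lin}(b) and dominated convergence in $t$, this converges in $L^1$ to $\Sigma^k$, the part of $\Sigma_{\rm dyn}$ contributed by $\Theta_k$. In particular $\E[(Z^k)^{\otimes2}]\to\Sigma^k$. By \eqref{approx} and (i), $\sup_k\operatorname{tr}\Sigma^k<\infty$. Hence $\Sigma_{\rm dyn}$ is finite and $\Sigma^k\to\Sigma_{\rm dyn}$.

Restricting the integral in $Z^k$ to $[-M,0]$ changes it by $o(1)$ in $L^2$. Now reveal the types one at a time, then $W(-M)$, and then the path on $[-M,0]$. For $u,v\in\mathbb R^n$, this represents $u\cdot\sqrt M\Lambda\zeta+v\cdot Z^k$, up to $o(1)$, as the terminal value of one martingale. Its jumps are $O(M^{-1/2})$, and its predictable quadratic variation tends to $u^\top\Sigma_{\rm type}u+v^\top\Sigma^kv$. Apply the martingale central limit theorem, and then let $k\to\infty$ using \eqref{approx}. This proves convergence in law. Part (i) supplies uniform integrability of all powers.
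\end{proof}

\begin{proof}[Part (iii)]
Suppose that S2 fails and that the chain satisfies $\|\xi\|_2=O(M^{-1/2})$ along a sequence of $M$. All limits in $M$ below follow that sequence. Choose $\lambda$ with $\operatorname{Re}\lambda\ge0$ and a complex linear functional $\ell\ne0$ on $H$ with $\ell\widehat K(\lambda)=\ell$. Put $P_\theta=\ell(\lambda-A_\theta)^{-1}$ on $H$. Then $|P_\theta|\le|\ell|\tau(\theta)$ and $P_\theta A_\theta=\lambda P_\theta-\ell$. By \eqref{drift}, the function $V=M^{-1/2}\sum_{\theta_m\in\Theta_k}P_m(W_m-\mu_m)$ satisfies
\begin{equation}\label{GV}
G_MV=\lambda V+\sqrt M\,\ell\zeta+\mathcal E,\qquad\mathcal E=\sqrt M\big(\ell T^k-\ell(\widehat K-\widehat K_k)(\lambda)\xi+D_{P\mathbf 1_{\Theta_k}}\big).
\end{equation}
By \eqref{Tk} and Lemma~\ref{lin}(b), which use neither S1 nor S2, $\limsup_M\E|\mathcal E|\le C\varepsilon_k$.

Suppose first that $\lambda=0$. Given the types, $G_MV$ has stationary mean zero. So $\E|\sqrt M\ell\zeta|\le\E|\mathcal E|$ for every $k$, and $\sqrt M\ell\zeta\to0$ in $L^1$. The central limit theorem forces $\ell(\mu_\theta-x^*)=0$ almost everywhere. Thus $\ell\zeta=0$ and $\operatorname{Cov}_\nu(\mu_\theta)$ is singular on $H$. By nondegeneracy $\tau$ is bounded, and so is $P_\theta$. Set $Z=V$.

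If $\lambda\ne0$, set $Z=V+\sqrt M\ell\zeta/\lambda$. Again $P_\theta$ is bounded on $\Theta$. For $\operatorname{Re}\lambda>0$ we have $|P_\theta|\le|\ell|/\operatorname{Re}\lambda$. For imaginary $\lambda$ we use the polygon argument of Dmitriev and Dynkin \cite{DD}. If $P_\theta$ were unbounded, there would be Markov generators $Q_j$ and vectors $u_j\to u$ in $\mathbb C^n$, of maximum norm one, with $(\lambda-Q_j)u_j\to0$. Then $e^{tQ_j}u_j\to e^{\lambda t}u$ for each $t\ge0$. As $e^{tQ_j}$ is stochastic, every entry of $e^{\lambda t}u$ lies in the convex hull of the entries of $u$. A polygon in the closed unit disc would then contain the unit circle, which is impossible.

In both cases $G_MZ=\lambda Z+\mathcal E$. For large $M$, the jumps of $Z$ are at most $1$, and Lemma~\ref{tail} gives $\|Z\|_2\le C_*$ with $C_*$ independent of $k$. The function $\chi(z)=(1+|z|^2)^{1/2}$ on $\mathbb C=\mathbb R^2$ is $1$-Lipschitz and has Hessian at least $\chi^{-3}I$. Also $\nabla\chi(z)\cdot\lambda z\ge0$. Stationarity and Taylor's theorem give
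\[
0=\E\,G_M\chi(Z)\ge-\E|\mathcal E|+\E\frac{\mathcal Q}{2(1+\chi(Z))^3},
\]
where
\[
\mathcal Q=\frac1M\sum_{\theta_m\in\Theta_k}\sum_{i\ne j}W_{m,i}\,q_{ij}(X;\theta_m)|P_m(e_j-e_i)|^2 .
\]
By Lemma~\ref{lin}(b), $\mathcal Q$ converges in $L^1$ to
\[
\sigma_k^2=\int_{\Theta_k}\sum_{i\ne j}\mu_{\theta,i}\,q_{ij}(x^*;\theta)|P_\theta(e_j-e_i)|^2\,d\nu .
\]
Since $\PP(|Z|\le2C_*)\ge\frac34$, we obtain $\sigma_k^2\le C\varepsilon_k\to0$. However, $P_\theta\ne0$, and for irreducible $A_\theta$ the vectors $e_j-e_i$ with $\mu_{\theta,i}q_{ij}(x^*;\theta)>0$ span $H$. So $\sigma_k^2$ is nondecreasing and eventually positive, a contradiction.
\end{proof}

\subsection{Relation to the Assumptions of \cite{Y26}}
In our notation, A3 of \cite{Y26} makes $A(\cdot;\theta)$ uniformly bounded in $C^2$. This gives B2 with constant $L$, and A2 is B1. Let $x_M(t;\hat w)$ be the quenched occupancy started from $\hat w$. Condition A4 and the first inequality of A5 read
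\[
\int_0^\infty\|x_M(t;\hat w)-x^*_{\nu_M}\|^2dt\le C_0,\qquad\int_0^\infty\|\nabla_{\hat w}x_M(t;\hat w)[\Delta]\|^2dt\le\frac{C_1}{M^2},
\]
uniformly in $M$, the types, $\hat w$, and the transition increments $\Delta$.

\begin{proposition}\label{compare}
Assume A3.
\begin{enumerate}
\item[(a)] A4 implies S1. In fact it gives $\int_0^\infty\|x(t)-x^*\|^2dt\le4C_0$ for every annealed solution.
\item[(b)] Suppose $b=1$, the chain is irreducible on $\{e_1,\dots,e_n\}^M$, and $x^*$ has positive entries. Then the first inequality of A5 implies that $\tau$ is essentially bounded and that B3 and S2 hold.
\end{enumerate}
\end{proposition}

Thus, in the setting of (b), A6 and the second inequality of A5 can be deleted from the annealed bound of \cite{Y26}.

\begin{proof}
(a) Given an annealed solution $w$, start the quenched system at $\hat w_m=w(0,\theta_m)$. Then $|w_m(t)-w(t,\theta_m)|\le C\int_0^t|x_M-x|$. By the law of large numbers and Gronwall's inequality, $x_M\to x$ locally uniformly, almost surely. Apply this to $w$ and to the equilibrium $\mu$. Then A4, the triangle inequality and Fatou's lemma give the integral bound. Since $x$ is Lipschitz, $x(t)\to x^*$.

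(b) Start at $\hat w_m=\mu_m$ and perturb agent $1$ in a direction $v\in H$. Let $y_M$ be $M$ times the resulting derivative of $x_M$. By irreducibility, each $e_j-e_i$ is a sum of at most $n-1$ possible jumps of that agent. Hence A5 gives $\int_0^\infty|y_M|^2\le C|v|^2$. If $\Phi_m(t,s)$ is the propagator of $A(x_M(\cdot);\theta_m)$, the variational equation gives
\[
y_M(t)=\Phi_1(t,0)v+\int_0^t\frac1M\sum_m\Phi_m(t,s)\,\partial_xA(x_M(s);\theta_m)[y_M(s)]\,w_m(s)\,ds .
\]
As in the proof of (a), the kernel converges locally uniformly to $K(t-s)$, and $K$ is bounded. So $y_M\to U_{\theta_1}v$, and Fatou's lemma gives $\int_0^\infty|U_\theta|^2\le C$ for almost every $\theta$. Taking Laplace transforms for $\operatorname{Re}\lambda>0$,
\begin{equation}\label{laplace}
(I-\widehat K(\lambda))\widehat U_\theta(\lambda)=(\lambda-A_\theta)^{-1}\ \text{ on }H,\qquad|\widehat U_\theta(\lambda)|\le C(\operatorname{Re}\lambda)^{-1/2}.
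\end{equation}

We claim that $\sqrt\lambda\,\widehat K(\lambda)\to0$ as $\lambda\downarrow0$. The rates are nonnegative and uniformly bounded in $C^2$ near the interior point $x^*$. Taylor's theorem therefore gives $|\partial_xq_{ij}(x^*;\theta)|^2\le Cq_{ij}(x^*;\theta)$. Let $u\in[-1,1]^n$, $\phi=(\lambda-A_\theta^\top)^{-1}u$ and $|v|\le1$. By Cauchy--Schwarz and $A_\theta\mu_\theta=0$,
\[
\lambda\,|\phi\cdot A'_\theta[v]\mu_\theta|^2\le C\lambda\sum_{i\ne j}\mu_{\theta,i}\,q_{ij}(x^*;\theta)(\phi_j-\phi_i)^2=2C\sum_i\mu_{\theta,i}\,\lambda\phi_i(u_i-\lambda\phi_i).
\]
Here $|\lambda\phi_i|\le1$. On each closed class charged by $\mu_\theta$, $\lambda\phi$ tends to the stationary mean of $u$ on that class. So the right side is bounded and tends to $0$. Dominated convergence in $\theta$ proves the claim.

By \eqref{laplace}, there is now a fixed $\lambda>0$ with $|\lambda(\lambda-A_\theta)^{-1}|\le\frac12$ on $H$ for almost every $\theta$. Uniformly bounded generators with this property form a compact set. None has a null vector in $H$, so each has a unique stationary vector. By compactness $d_\theta(t)\le Ce^{-ct}$ uniformly. This bounds $\tau$ and proves B3.

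It also makes $\widehat K$ Lipschitz on $\operatorname{Re}\lambda\ge0$. By \eqref{laplace}, $I-\widehat K(\lambda)$ is invertible for $\operatorname{Re}\lambda>0$, with inverse of norm at most $C(1+|\lambda|)(\operatorname{Re}\lambda)^{-1/2}$. If $(I-\widehat K(\lambda_0))v=0$ with $\operatorname{Re}\lambda_0=0$, evaluating at $\lambda_0+s$ gives $|v|=O(\sqrt s)$ as $s\downarrow0$. Hence $v=0$, and S2 holds.
\end{proof}

\section{Application: A Heterogeneous SIS Model}

Let $\theta=(\alpha,\beta,\gamma)$ have \emph{any} law $\nu$ on $(0,\infty)\times[0,\infty)\times(0,\infty)$. No moments are assumed. We identify the occupancy with the infected fraction $x$. Agents jump one at a time: a susceptible agent is infected at rate $\alpha+\beta x$, and an infected agent recovers at rate $\gamma$. The example of \cite{Y26} has constant $\alpha$, $\beta$ uniform on $[0,1]$, and $\gamma=1$.

\subsection{Mean-Field Model and Equilibrium}
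The annealed system is $\dot w=(1-w)(\alpha+\beta x)-\gamma w$. Its equilibria correspond to fixed points of
\[
F(x)=\int\frac{\alpha+\beta x}{\alpha+\beta x+\gamma}\,d\nu .
\]
The map $F$ is continuous and concave, with $F(0)>0$ and $F(1)<1$. So it has a unique fixed point $x^*\in(0,1)$, and $F(x)-x$ has the sign of $x^*-x$. Put $s_\theta=\alpha+\beta x^*+\gamma$. The equilibrium infection probability is $\mu_\theta=(\alpha+\beta x^*)/s_\theta$.

\subsection{Verifying the Assumptions of Theorem~\ref{thm}}

\begin{lemma}
B1--B3, S1 and S2 hold for every $\nu$.
\end{lemma}

\begin{proof}
We have $b=1$, $L=\beta$ and $d_\theta(t)=e^{-s_\theta t}$. Hence $g=\beta/s_\theta\le1/x^*$, and B1--B3 hold.

For an annealed solution, let $\bar x=\limsup_tx(t)$. Scalar comparison gives $\limsup_tw(t,\theta)\le(\alpha+\beta\bar x)/(\alpha+\beta\bar x+\gamma)$ for each $\theta$. By Fatou's lemma $\bar x\le F(\bar x)$, so $\bar x\le x^*$. In the same way $\liminf_tx(t)\ge x^*$. This proves S1.

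Finally, $K(t)=\int\beta(1-\mu_\theta)e^{-s_\theta t}d\nu\ge0$. Since $\beta x^*/s_\theta<\mu_\theta$, we have $x^*\widehat K(0)<\int\mu_\theta\,d\nu=x^*$. Thus $|\widehat K(\lambda)|\le\widehat K(0)<1$ for $\operatorname{Re}\lambda\ge0$, which proves S2.
\end{proof}

The sub-Gaussian bound and the central limit theorem therefore hold for every $\nu$. Plancherel's identity gives the constant:
\[
\lim_{M\to\infty}M\,\E(X_{\nu_M}(\infty)-x^*)^2=\frac{\operatorname{Var}_\nu(\mu_\theta)}{(1-\widehat K(0))^2}+\frac1\pi\int_{\mathbb R}\frac1{|1-\widehat K(iu)|^2}\int\frac{\gamma\mu_\theta}{u^2+s_\theta^2}\,d\nu\,du .
\]

\subsection{An Example with Logarithmic Relaxation}
Give each agent in the example of \cite{Y26} its own speed. That is, let $(\alpha,\beta,\gamma)=\sigma\cdot(\alpha_0,\vartheta,1)$, where $\alpha_0>0$ is fixed, $\vartheta$ is uniform on $[0,1]$, and $\sigma\in(0,1]$ is independent of $\vartheta$ with $\PP(\sigma\le1/t)=1/(1+\log t)$ for $t\ge1$. Conditions A1--A3 still hold.

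Start with everyone infected. We have
\[
\frac d{dt}(w-\mu_\theta)=-s_\theta(w-\mu_\theta)+\beta(1-w)(x-x^*).
\]
As long as $x\ge x^*$, this gives $w-\mu_\theta\ge(1-\mu_\theta)e^{-s_\theta t}>0$, so $x$ never reaches $x^*$. Since $s_\theta\le(2+\alpha_0)\sigma$ and $1-\mu_\theta\ge1/(2+\alpha_0)$,
\[
x(t)-x^*\ge\int(1-\mu_\theta)e^{-s_\theta t}d\nu\ge\frac{c}{1+\log t}\qquad(t\ge1).
\]
So A4 fails by Proposition~\ref{compare}(a). Since $\tau$ is not essentially bounded, A5 fails by Proposition~\ref{compare}(b). The mean-square error is nevertheless asymptotic to a positive constant times $1/M$.

\section{Conclusion}
Under B1--B3, attraction and linear stability of the annealed model give an $O(1/M)$ mean-square error with sub-Gaussian tails, however slowly the model relaxes. For single-agent jumps we found the exact constant, and showed that linear stability is necessary for nondegenerate populations. The tail constant comes from compactness and is not explicit. We do not claim that B3 or S1 is necessary.

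\end{document}
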